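# A Short Proof of Probabilistic Recursive Feasibility for Motion Planning Under Gaussian Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A motion planner that follows updated obstacle predictions may find that its next optimization problem has no solution. Sung et al. (2026) introduced PRF-MPC, a shrinking-horizon planner with tightened half-plane constraints. For Gaussian predictions from an ideal predictor, they showed that an initially feasible planner stays feasible with probability at least $1-\gamma$ and that each plan meets a joint chance constraint. We give a short, self-contained proof of this theorem, with the same margins and tolerances. One scalar identity between characteristic functions gives the law of a forecast revision. Each margin is a maximum of two terms, of which one yields safety and the other feasibility. No regression matrices, covariance inverses or auxiliary random sets are needed. An example with specially chosen linear dynamics shows that the failure bound $\gamma$ is asymptotically attained as $\gamma\to0$ at a fixed horizon.

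## 1. Introduction

Model Predictive Control (MPC) avoids a moving obstacle by planning against a prediction, applying one input, and planning again. Its safety guarantee lasts only while these problems remain solvable. Gaussian predictions can be revised by arbitrarily large amounts, so it is natural to ask for solvability with a prescribed probability.

Several works address this question by tightening constraints. Chisci et al. (2001) accumulate margins along the horizon against bounded disturbances. Ono (2012) and Li et al. (2021) study probabilistic resolvability under unbounded disturbances. Lorenzen et al. (2017) control the probability that the previous plan ceases to be feasible. For moving obstacles, Ren et al. (2024) prove recursive feasibility when each shift of the predicted mean is offset by a decrease in predicted spread.

Sung et al. (2026) replace that last condition with explicit margins, computed for an ideal Gaussian predictor. Their Theorem 1 guarantees both feasibility and safety for the resulting Probabilistic Recursively Feasible MPC (PRF-MPC). Theirs is the only proof of it that we know.

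We give a simpler proof. The planner, its margins and the theorem are due to Sung et al. Like them, we reuse the tail of the previous plan and apply Boole's inequality to Gaussian tails. Comparing consecutive constraint functions also appears in Ren et al. (2024, Proposition 1). The main change is that we never compute how a prediction depends on the next observation. We follow only the successive forecasts of one scalar, as in the martingale model of forecast evolution (Heath and Jackson, 1994), and identify their revisions by the classical device of dividing characteristic functions.

The contributions are as follows.

- We prove the theorem of Sung et al., under its original hypotheses, from one scalar lemma and two inequalities.
- We observe that the same proof applies whenever the true conditional laws of the projected obstacle positions are Gaussian with nonrandom variances, even without the Markov property.
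- We give an instance in which, for small $\gamma$, the event discarded by the proof is exactly the event that the planner fails.

*Notation:* We write $\mathbb Z_{a:b}=\{a,\dots,b\}$, and $\Psi$ is the standard Gaussian distribution function. Gaussian laws may be degenerate, and empty sums are zero. Statements about conditional laws hold almost surely.

## 2. Problem Statement

### 2.1 Shrinking-Horizon Safe Planning

Fix a horizon $T\ge2$, tolerances $\epsilon,\gamma\in(0,1)$, and numbers $\epsilon_t>0$ with $\sum_{t=1}^T\epsilon_t=\epsilon$, for example $\epsilon_t=\epsilon/T$. The ego vehicle has position $p(x_t)$ and obeys

$$
x_{t+1}=f(x_t,u_t),\qquad x_{t+1}\in\mathcal X,\qquad u_t\in\mathcal U. \tag{1}
$$

The obstacle has random position $O_t$. A state $x$ is *safe* at time $t$ if

$$
h_t(x):=\mathbf m_t^\top\big(p(x)-O_t\big)+r\|\mathbf m_t\|_2\le0. \tag{2}
$$

The vectors $\mathbf m_t$ are fixed before planning starts. Sung et al. take the vector from a reference position to the initially predicted mean. For $\mathbf m_t\neq0$, condition (2) implies $\|p(x)-O_t\|_2\ge r$ by Cauchy–Schwarz.

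Let $(\mathcal F_\tau)$ be the filtration of information available to the planner, which includes $O_0,\dots,O_\tau$ at step $\tau$. We write $\mathbb P_\tau$, $\mathbb E_\tau$ and $\operatorname{Var}_\tau$ for conditioning on $\mathcal F_\tau$. The initial data are fixed, so $\mathbb P_0=\mathbb P$.

### 2.2 Assumptions on the Predictor

We use the four hypotheses of Sung et al., with their numbering.

**Assumption 1.** For $0\le\tau<t\le T$, the step-$\tau$ prediction of $O_t$ is $\mathcal N(\mu_{t|\tau},\Sigma_{t|\tau})$.

**Assumption 2.** At each step, the prediction of any two future positions is jointly Gaussian.

**Property 1** (True distribution consistency). The step-$\tau$ prediction is the true law of the future positions, that is, their law under $\mathbb P_\tau$.

**Property 2** (Conditional invariance). Given $O_k$, the predicted law of a later position is the same at every step $\tau\le k$. Since $O_k$ is known at step $k$, this reads

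$$
\mathbb P_\tau(O_t\in\cdot\mid O_k)=\mathbb P_k(O_t\in\cdot),\qquad \tau\le k<t. \tag{3}
$$

### 2.3 The Existing Proof

Sung et al. first express future means and covariances through matrix regression formulas, which involve inverse covariances. They then compute the moments of the future mean (their Section 3.2 and Appendix A.1) and build a random set that models the next safe set. Three lemmas lead from the margins to individual set inclusions, from these to simultaneous inclusion, and from there to feasibility. Safety is obtained from Lefkopoulos and Kamgarpour (2021). We invoke none of these results.

The proof below also avoids two repairable slips. Their Appendix A.2 sums over $0\le\tau\le t-1$, whereas the risk allocation covers only $0\le\tau\le t-2$. The extra index is unnecessary, because the problem at step $t$ does not constrain $x_t$. Their Appendix A.3 reverses the comparison of consecutive constraints in its intermediate lines, although the final margin is correct.

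## 3. Distribution of Forecast Revisions

Condition (2) sees the obstacle only through the scalar $Y_t:=\mathbf m_t^\top O_t$. By Assumption 1 and Property 1, for $\tau<t$,

$$
Y_t\sim\mathcal N(M_{t|\tau},\sigma_{t|\tau}^2)\quad\text{under }\mathbb P_\tau, \tag{4}
$$

where $M_{t|\tau}:=\mathbf m_t^\top\mu_{t|\tau}$ and $\sigma_{t|\tau}:=(\mathbf m_t^\top\Sigma_{t|\tau}\mathbf m_t)^{1/2}$.

**Lemma 1.** *Under the hypotheses of Section 2.2, every $\sigma_{t|\tau}$ is nonrandom. Moreover, for $t\ge\tau+2$,*

$$
M_{t|\tau+1}\sim\mathcal N(M_{t|\tau},s_{t|\tau}^2)\quad\text{under }\mathbb P_\tau,
\qquad s_{t|\tau}:=\sqrt{\sigma_{t|\tau}^2-\sigma_{t|\tau+1}^2}. \tag{5}
$$

*Proof.* Fix $t$ and drop it from the notation. The value $\sigma_0$ is nonrandom. For $\tau\ge1$, subtract from $Y$ its least-squares affine fit on $O_\tau$ under $\mathbb P$. The residual is uncorrelated with $O_\tau$ and, by Assumption 2, jointly Gaussian with it, so the two are independent. Hence $\operatorname{Var}(Y\mid O_\tau)$ is a constant, and by (3) this constant is $\sigma_\tau^2$.

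Now apply (4) to both sides of the tower identity $\mathbb E_\tau\mathbb E_{\tau+1}e^{i\theta Y}=\mathbb E_\tau e^{i\theta Y}$, for $\theta\in\mathbb R$:

$$
e^{-\theta^2\sigma_{\tau+1}^2/2}\;\mathbb E_\tau e^{i\theta M_{\tau+1}}
=e^{i\theta M_\tau-\theta^2\sigma_\tau^2/2}.
$$

Taking moduli shows that $\sigma_{\tau+1}\le\sigma_\tau$. Dividing by the first factor gives the characteristic function of the law in (5). ∎

## 4. Recursive Feasibility and Safety

### 4.1 PRF-MPC

Set $\bar\gamma:=2\gamma/(T(T-1))$, $\Gamma_t:=\Psi^{-1}(1-\epsilon_t)$ and $\Gamma_{\bar\gamma}:=\Psi^{-1}(1-\bar\gamma)$. The margins and constraint functions are

$$
c_{t|\tau}:=\max\big\{0,\ \Gamma_{\bar\gamma}s_{t|\tau}-\Gamma_t(\sigma_{t|\tau}-\sigma_{t|\tau+1})\big\},\qquad t\ge\tau+2, \tag{6}
$$

$$
g_{t|\tau}(x):=\mathbf m_t^\top p(x)+r\|\mathbf m_t\|_2-M_{t|\tau}+\Gamma_t\sigma_{t|\tau}+\sum_{j=\tau}^{t-2}c_{t|j},\qquad t\ge\tau+1. \tag{7}
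$$

By Lemma 1 the margins are nonrandom, so $g_{t|\tau}$ is known at step $\tau$.

The margin $c_{t|\tau}$ is exactly the constant $c^t_{\tau+1|\tau}$ of Sung et al. Indeed, by (3), their $\hat\mu$ and $\hat\Sigma$ equal $\mu_{t|\tau+1}$ and $\Sigma_{t|\tau+1}$. Their $\mathbf m^\top\Sigma_{\hat\mu}\mathbf m$ is therefore $\operatorname{Var}_\tau M_{t|\tau+1}=s_{t|\tau}^2$.

At step $\tau$, PRF-MPC starts from the current state $x_\tau$, solves

$$
\begin{aligned}
\min_{u_{\tau:T-1}}\quad&\mathcal J(x_{\tau+1:T},u_{\tau:T-1})\\
\text{s.t.}\quad&\text{(1) for } t\in\mathbb Z_{\tau:T-1},\qquad g_{t|\tau}(x_t)\le0\ \text{ for } t\in\mathbb Z_{\tau+1:T},
\end{aligned} \tag{8}
$$

and applies the first input.

### 4.2 The Guarantee

**Theorem 1** (Sung et al., 2026). *Let Assumptions 1 and 2 and Properties 1 and 2 hold, and let (8) be feasible at $\tau=0$. Then:*

*(i) Every feasible plan at any step $\tau$ satisfies*

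$$
\mathbb P_\tau\big(h_t(x_t)\le0\text{ for all }t\in\mathbb Z_{\tau+1:T}\big)\ge1-\epsilon .
$$

*(ii) With probability at least $1-\gamma$, problem (8) is feasible at all steps $\tau\in\mathbb Z_{1:T-1}$.*

*Proof.* Bound the margins from below, first by the first entry of the maximum (6) and then by the second. For every $x$, this gives

$$
h_t(x)-g_{t|\tau}(x)\ \le\ (M_{t|\tau}-Y_t)-\Gamma_t\,\sigma_{t|\tau},\qquad t\ge\tau+1, \tag{9}
$$

$$
g_{t|\tau+1}(x)-g_{t|\tau}(x)\ \le\ (M_{t|\tau}-M_{t|\tau+1})-\Gamma_{\bar\gamma}\,s_{t|\tau},\qquad t\ge\tau+2. \tag{10}
$$

Let $A_{t|\tau}$ and $B_{t|\tau}$ be the events that the right sides of (9) and (10), respectively, are positive. Neither event depends on $x$. By (4) and (5), each right side is, under $\mathbb P_\tau$, a centered Gaussian variable minus its quantile. Hence

$$
\mathbb P_\tau(A_{t|\tau})\le\epsilon_t,\qquad \mathbb P_\tau(B_{t|\tau})\le\bar\gamma .
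$$

(If a variance is zero, the corresponding probability is zero.)

(i) With $\mathbb P_\tau$-probability at least $1-\sum_{t>\tau}\epsilon_t\ge1-\epsilon$, none of $A_{\tau+1|\tau},\dots,A_{T|\tau}$ occurs. Then (9) gives $h_t(x_t)\le g_{t|\tau}(x_t)\le0$ for all $t>\tau$.

(ii) There are $T(T-1)/2$ events $B_{t|\tau}$, so with probability at least $1-\gamma$ none occurs. In that case, take the plan chosen at a step $\tau\le T-2$ and remove its first input, which has been applied. The remainder starts at the new state and obeys (1). By (10), it also satisfies $g_{t|\tau+1}(x_t)\le g_{t|\tau}(x_t)\le0$ for $t\ge\tau+2$. It is therefore feasible at step $\tau+1$, and induction from $\tau=0$ completes the proof. ∎

*Remark 1* (Executed states). The same events control the whole trajectory $x_1,\dots,x_T$ formed by the executed states and the step-$\tau$ plan. Each $x_t$ satisfies $g_{t|k_t}(x_t)\le0$ with $k_t=\min\{\tau,t-1\}$. So the probability that this trajectory is produced and violates (2) is at most $\sum_t\mathbb P(A_{t|k_t})\le\epsilon$. Taking $\tau=T-1$, the vehicle completes the maneuver safely with probability at least $1-\gamma-\epsilon$.

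*Remark 2* (Weaker hypotheses). For the planner (6)–(8), the proofs use Assumption 2 and Property 2 only to show that $\sigma_{t|\tau}$ is nonrandom. Theorem 1 thus holds whenever (4) holds with nonrandom variances. This includes any jointly Gaussian obstacle trajectory predicted exactly from its whole observed history, whether or not it is Markov.

## 5. Case Study

This section is not needed for Theorem 1. It examines whether the union bound in part (ii) loses anything.

### 5.1 Setting

Let the obstacle perform the planar random walk $O_{t+1}=O_t+W_{t+1}$, with independent steps $W_t\sim\mathcal N(0,I)$ and exact predictions from the observed positions. All hypotheses of Section 2.2 hold. Let $\mathbf m_1,\dots,\mathbf m_T$ be distinct unit vectors with nonnegative entries. Then $\sigma_{t|\tau}=\sqrt{t-\tau}$ and $s_{t|\tau}=1$, so

$$
c_{t|\tau}=\max\big\{0,\ \Gamma_{\bar\gamma}-\Gamma_t\big(\sqrt{t-\tau}-\sqrt{t-\tau-1}\big)\big\},
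\qquad
B_{t|\tau}=\{-\mathbf m_t^\top W_{\tau+1}>\Gamma_{\bar\gamma}\}.
$$

### 5.2 Result

**Proposition 1.** *In this setting, fix $T$, the $\epsilon_t$ and the $\mathbf m_t$. There are linear dynamics, convex sets $\mathcal X$ and $\mathcal U$, a linear cost and, for each sufficiently small $\gamma$, a feasible initial state such that PRF-MPC loses feasibility exactly on $\bigcup_{t,\tau}B_{t|\tau}$. This event has probability $(1-o(1))\gamma$ as $\gamma\to0$.*

Appendix A gives the proof. Thus, at the generality of Theorem 1, the failure bound $\gamma$ cannot be replaced by $a\gamma$ for any constant $a<1$. The example uses a vehicle whose commitments are irreversible. Other vehicles may do much better, as in the lane-change simulations of Sung et al.

## 6. Conclusion

For Gaussian predictions from an ideal predictor, the PRF-MPC guarantee follows from the scalar revision law (5) and the inequalities (9) and (10). The proof allows singular covariances, and from the predictor it needs only exact Gaussian forecasts with nonrandom variances along the fixed constraint normals. Predictors that are inexact, or whose variances depend on the observations, are outside its scope.

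## Appendix A. Proof of Proposition 1

*The system.* Take states $x=(z^0,\dots,z^T)\in\mathcal X=(\mathbb R^2)^{T+1}$ with $p(x)=z^0$, and inputs $u=(u^0,\dots,u^{T-1})\in\mathcal U=(\mathbb R^2_{\ge0})^T$. The dynamics are

$$
z^j_{k+1}=z^{j+1}_k+u^j_k\quad(j<T),\qquad z^T_{k+1}=0 .
$$

For $k\le t$, put $y_{t,k}:=\mathbf m_t^\top z_k^{t-k}$. Then $y_{t,t}=\mathbf m_t^\top p(x_t)$, and $y_{t,k+1}=y_{t,k}+\mathbf m_t^\top u_k^{t-k-1}$ for $k<t$. As $k$ advances, the planner can raise each $y_{t,k}$ freely and separately for each $t$, but can never lower it.

Write the constraint $g_{t|\tau}(x_t)\le0$ as $y_{t,t}\le b_{t|\tau}$. Problem (8) is feasible exactly when $y_{t,\tau}\le b_{t|\tau}$ for all $t>\tau$. Choose $x_0$ so that this holds at $\tau=0$.

*The failure event.* Take the cost $\mathcal J=-\sum_{\tau<k\le t\le T}y_{t,k}$. A feasible plan has $y_{t,k}\le b_{t|\tau}$ in every term, and all these bounds can be attained together. Every optimal plan therefore sets $y_{t,\tau+1}=b_{t|\tau}$. The next problem is then feasible exactly when $b_{t|\tau}\le b_{t|\tau+1}$, that is, $g_{t|\tau+1}\le g_{t|\tau}$, for all $t\ge\tau+2$.

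For small $\gamma$, the second entry attains the maximum in (6), so (10) is an equality. Hence the failure event is $\bigcup_{t,\tau}B_{t|\tau}$.

*Its probability.* Let $q=\Gamma_{\bar\gamma}$, which tends to infinity as $\gamma\to0$. The $T(T-1)/2$ events have the form $\{Z>q\}$, for jointly Gaussian standard variables $Z$ whose pairwise correlations are at most some fixed $\rho\in[0,1)$. Each event has probability $\bar\gamma$. Any two occur together with probability at most

$$
\mathbb P(Z+Z'>2q)\le1-\Psi\Big(q\sqrt{2/(1+\rho)}\Big)=o\big(1-\Psi(q)\big)=o(\bar\gamma).
$$

By the Bonferroni inequalities, the union has probability $\bar\gamma\,T(T-1)/2-o(\bar\gamma)=(1-o(1))\gamma$. ∎
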